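# How Smooth Is a Rubbery Polya Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rubbery Polya tree (rPT) links neighbouring branching probabilities of a Polya tree (PT) through binomial latent variables of size $\delta_m$ at level $m$. We ask whether this makes the random distribution itself any smoother. We give exact exponents for the stationary model with beta parameters $\alpha_m=am^2$ or $\alpha_m=\alpha$, assuming that $\gamma=\lim m^{-1}\log_2(1+\delta_m)$ exists. For $\alpha_m=am^2$, the highest peak of the density at depth $M$ is $M^{\beta/\sqrt{2a}+o(1)}$, where $\beta$ decreases strictly from $\sqrt{2\log 2}$ to $\sqrt{2/\pi}$ as $\gamma$ goes from 0 to 1. For constant $\alpha_m$, a variational formula gives the Hölder exponent of the distribution function. In both cases the exponent improves on that of the PT if and only if $\gamma>0$, and we find the Hausdorff dimension of the set of points with any given dyadic local exponent. For constant $\alpha_m$ and $0<\gamma<1$ the multifractal formalism, which holds for the PT, fails.

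Key words: Bayes nonparametrics, Hausdorff dimension, Markov beta process, modulus of continuity, multiplicative cascade, Polya tree.

## 1 Introduction

Random distributions built by repeated splitting of mass go back to Kraft (1964) and Dubins and Freedman (1967). They became a tool of Bayesian inference, under the name of Polya trees, through the work of Lavine (1992). Their realizations are rough. Nieto-Barajas and Müller (2012) proposed to temper this by letting the branching probabilities of each level follow a Markov beta process. The resulting rubbery Polya tree has the same law as the PT along any fixed branch, and they used this fact to transfer the conditions for absolute continuity.

Smoothness cannot be transferred in this way. The highest peak of the density and the modulus of continuity of the distribution function are determined by exceptional branches, whose existence depends on the joint law of a whole level. It is therefore natural to ask how much dependence is needed to make an rPT smoother than a PT, and how much smoother it can become.

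For independent splits with a fixed law, regularity is well understood. The largest mass at a given level follows from Biggins (1976), and the moment sums were studied by Derrida and Spohn (1988) and Molchan (1996). Attia and Barral (2014) established, in great generality, the multifractal formalism, which recovers the dimensions of the exceptional sets from the moment sums by a Legendre transform. Independent Gaussian increments whose variance changes with the level were treated by Bovier and Kurkova (2004) and Fang and Zeitouni (2012).

Some forms of dependence have also been studied. The cascades of Barral and Mandelbrot (2002) are dependent, at each scale, over distances comparable to that scale. Barnsley et al. (2012) allow a bounded number of distinct subtrees per level. Barral and Feng (2018) use cascades in a random environment and obtain a variational formula with one mixed moment. We know of no result covering a range of dependence that spans exponentially many cells but a vanishing fraction of the level. That turns out to be the range in which the exponents of the rPT move.

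We determine the exponents for every growth rate $\gamma=\lim m^{-1}\log_2(1+\delta_m)$, in the stationary model with $\alpha_m=am^2$ or $\alpha_m=\alpha$. The answers depend on the $\delta_m$ only through $\theta=\max(1-\gamma,0)$. For local exponents, and for peak heights when $\alpha_m=am^2$, the expectation in the classical formula is replaced by an $L^\theta$ mean. For constant $\alpha_m$, the moment sums obey a different formula, which involves a chain of mixed moments. The mismatch makes the multifractal formalism fail when $0<\theta<1$. The case $\delta_m=0$, $\alpha_m=\alpha$ of our theorems is classical.

The mechanism is a delay: the split used at level $m$ is essentially decided by the first $\theta m$ binary digits. A similar delay arises from the geometry of self-affine carpets (McMullen, 1984; King, 1995), and our upper bound for dimensions adapts McMullen's telescoping argument. Our lower bounds use positive martingales as in Kahane (1987), with a truncated second moment. The optimization in Section 5 is modelled on the generalized random energy model of Derrida (1985).

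Section 2 fixes the model and locates its range of dependence. Section 3 constructs exceptional branches. Local exponents and peak heights are found in Section 4, and moment sums and Hölder exponents in Section 5. Section 6 discusses the results. Logarithms are natural unless a base is shown, and $\dim$ denotes Hausdorff dimension, with $\dim\emptyset=0$.

## 2 The model and its range of dependence

### 2.1 The stationary rPT

After applying the centering distribution function, we may work on $[0,1)$ with the cells $B_{mj}=[(j-1)2^{-m},j2^{-m})$. Let $Y_{mj}$ be the conditional probability of $B_{mj}$ given its parent, so that $Y_{m,2j}=1-Y_{m,2j-1}$.

**Definition 1** (Nieto-Barajas and Müller, 2012). A random probability measure $P$ is a *stationary rPT* if its levels are independent and $Y_{m1},Y_{m3},\ldots,Y_{m,2^m-1}$ is a stationary Markov chain with marginal $\mu_m=\mathrm{Be}(\alpha_m,\alpha_m)$ and transition $Y\to Y'$ given by
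$$Z\mid Y\sim \mathrm{Bin}(\delta_m,Y),\qquad Y'\mid Z\sim \mathrm{Be}(\alpha_m+Z,\ \alpha_m+\delta_m-Z).$$

The PT corresponds to $\delta_m=0$. We consider the *quadratic case* $\alpha_m=am^2$, which is the usual choice and gives an absolutely continuous $P$, and the *constant case* $\alpha_m=\alpha$, which gives a singular continuous $P$. We assume throughout that the following limit exists:
$$\gamma=\lim_{m\to\infty}\frac{\log_2(1+\delta_m)}{m}\in[0,\infty],\qquad \theta=\max(1-\gamma,0).$$

Let $B_m(x)$ be the cell of level $m$ containing $x$. Put $W_m(x)=Y_{mj}$ for $x\in B_{mj}$, and $V_m(x)=Y_{m,2j-1}$ for $x\in B_{m-1,j}$. Thus $W_m(x)$ equals $V_m(x)$ or $1-V_m(x)$ according to the $m$th digit of $x$, and
$$P\{B_m(x)\}=\prod_{r\le m}W_r(x).$$
The density of the tree stopped at level $m$ is $f_m(x)=2^mP\{B_m(x)\}$. The modulus of continuity $\omega(z)=\sup_xP([x,x+z])$ satisfies
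$$\max_jP(B_{m+1,j})\le\omega(z)\le2\max_jP(B_{mj}),\qquad 2^{-m-1}<z\le2^{-m}.\tag{1}$$

We will use auxiliary measures. If $\pi_r\ge0$ and $\pi_r(y)+\pi_r(1-y)=1$, then $P^\pi\{B_m(x)\}=\prod_{r\le m}\pi_r(W_r(x))$ defines a random law for the digits of $x$. For fixed $x$ the $W_r(x)$ are independent with laws $\mu_r$. Hence, for non-negative functions $\varphi_r$,
$$\mathrm E\int\prod_{r\le m}\varphi_r(W_r(x))\,P^\pi(dx)=\prod_{r\le m}\int2\pi_r\varphi_r\,d\mu_r.\tag{2}$$
In words, if $x$ is drawn from $P^\pi$, the $W_r(x)$ are independent with laws $2\pi_r\mu_r$.

### 2.2 Range of dependence

We need Theorem 1 of Marchal and Arbel (2017): if $X\sim\mathrm{Be}(b,b')$, then for all real $\lambda$,
$$\mathrm E\,e^{\lambda(X-\mathrm EX)}\le\exp\left\{\frac{\lambda^2}{8(b+b'+1)}\right\}.\tag{3}$$

**Lemma 1.**

*(a) Let $\theta>0$. For all large $m$, if $|x-y|\ge m^3(1+\delta_m)2^{-m}$, then the law of $(W_m(x),W_m(y))$ is within $e^{-m^2}$ of $\mu_m\otimes\mu_m$ in total variation.*

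*(b) Let $\theta<\eta<1$. There is $\varepsilon>0$ such that, a.s. for all large $m$, the oscillation of $V_m$ on each cell of level $\lfloor\eta m\rfloor$ is at most $e^{-2\varepsilon m}$.*

*Proof.* We drop the subscript from $\alpha_m$ and $\delta_m$.

(a) We diagonalize the chain as in Diaconis et al. (2008). Its transition operator is self-adjoint on $L^2(\mu_m)$, and its range consists of polynomials of degree at most $\delta$. For $j\le\delta$ it maps $y^j$ to a polynomial of degree $j$ with leading coefficient $\prod_{i=0}^{j-1}(\delta-i)/(2\alpha+\delta+i)$. So besides the eigenvalue 1 it has $\delta$ non-zero eigenvalues, all in $(0,\rho]$ with $\rho=\delta/(\delta+2\alpha)$.

At lag $n\ge1$, the $\chi^2$ divergence of the joint law from the product law is therefore at most $\delta\rho^{2n}$. In our case $n\ge m^3(1+\delta)/2-1$ and $\rho^{1+\delta}\le e^{-\min(1,2\alpha)}$. Also $\delta\le2^m$ for large $m$. This proves the claim for $V_m$, and by symmetry of $\mu_m$ for $W_m$.

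(b) Each such cell covers at most $\ell=2^{(1-\eta)m}$ consecutive steps of the chain. Since $1-\eta<\gamma$, there is $\varepsilon>0$ with $(1+\alpha)\ell/\delta\le e^{-5\varepsilon m}$ for large $m$. One step decomposes as
$$Y'-Y=\frac{\alpha(1-2Y)}{2\alpha+\delta}+\frac{Z-\delta Y}{2\alpha+\delta}+\{Y'-\mathrm E(Y'\mid Z)\}.$$
Over the cell, the first terms contribute at most $e^{-5\varepsilon m}$. The other two are martingale differences. By Hoeffding's lemma and (3), each is conditionally sub-Gaussian with variance proxy $1/(4\delta)$. Their running sum exceeds $t=e^{-2\varepsilon m}/4$ in absolute value with probability at most
$$2e^{-t^2\delta/\ell}\le2\exp(-e^{\varepsilon m}/16).$$
Sum over the cells and apply the Borel–Cantelli lemma. $\diamond$

## 3 Exceptional branches

A branch can be exceptional because it meets unusual splits, or because it chooses between the two children in an unusual way. In the rPT these two effects must be counted separately.

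**Definition 2.** A *tilt* of level $m$ is a probability density $w_m$ with respect to $\mu_m$ such that $\bar w_m(y)=\{w_m(y)+w_m(1-y)\}/2$ is positive. Write $\nu_m=w_m\mu_m$ and $\pi_m=w_m/(2\bar w_m)$. Given also a function $g_m$, put
$$h_m=-\int\log\pi_m\,d\nu_m,\qquad k_m=\int\log\bar w_m\,d\nu_m,\qquad u_m=\int g_m\,d\nu_m.$$
The level is *free* if $w_m=1$ and $g_m=0$.

Here $h_m\in[0,\log2]$ is the entropy of the choice of child, and $k_m\ge0$ is the Kullback–Leibler cost of the splits. The next lemma says that branches following the tilts exist if the cost up to level $m$ is covered by the entropy up to level $\theta m$.

**Lemma 2.** *Let $\theta>0$ and $C,c>0$. There are $n_0$ and $c'>0$ with the following property. Suppose that levels $1,\ldots,n$ are free, where $n\ge n_0$, that $\log\pi_m$, $\log\bar w_m$ and $g_m$ have second moments at most $C$ under $\nu_m$, and that*
$$\sum_{r\le\theta m}h_r-\sum_{r\le m}k_r\ge cm\qquad\text{for all }m\ge n.\tag{4}$$
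*Consider the condition*
$$\Big|\sum_{r\le m}\{g_r(W_r(x))-u_r\}\Big|\le2m^{5/6}.\tag{5}$$
*Then, with probability at least $1-e^{-c'n}$:*

*(i) for every $m\ge n$, at least $\exp\{\sum_{r\le m}(h_r-k_r)-4m^{5/6}\}$ cells of level $m$ satisfy (5);*

*(ii) the set of $x$ satisfying (5) for all $m$ has dimension at least $c/(\theta\log2)$.*

*Proof.* All constants and error terms below depend only on $C$, $c$ and the parameters of the rPT.

*Good cells.* Divide the levels into blocks $J_i=\{(i-1)^2+1,\ldots,i^2\}$. Let $\Gamma_i$ be the set of $(y_r)_{r\in J_i}$ for which all partial sums, from the start of $J_i$, of the three sequences
$$\log\pi_r(y_r)+h_r,\qquad \log\bar w_r(y_r)-k_r,\qquad g_r(y_r)-u_r$$
are at most $i^{2/3}$ in absolute value. If $i^2\le n$, this is no restriction. Otherwise Kolmogorov's inequality gives $(\bigotimes\nu_r)(\Gamma_i)\ge1-6Ci^{-1/3}\ge1/2$.

Let $z_i=(\bigotimes\mu_r)(\Gamma_i)$. Since $w_r=2\pi_r\bar w_r$, a change of measure yields
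$$2^{|J_i|}z_i\ge\exp\Big\{\sum_{r\in J_i}(h_r-k_r)-3i^{2/3}\Big\}.$$
In particular $z_i\ge e^{-C_1i}$ for a constant $C_1$.

For a square $L=I^2$, call $x$ and its cell of level $L$ *good* if $(W_r(x))_{r\in J_i}\in\Gamma_i$ for all $i\le I$. Let $Q_L(x)$ be the indicator of this event divided by $z_1\cdots z_I$. For each $x$, $Q_L(x)$ is a martingale with mean one. The number of good cells is $e_L\int Q_L\,dx$, where
$$e_L=2^Lz_1\cdots z_I\ge\exp\Big\{\sum_{r\le L}(h_r-k_r)-3L^{5/6}\Big\}.\tag{6}$$

*A pathwise bound.* Fix a cell of level $l\le L$. The products $\prod_{l<r\le L}\pi_r(W_r)$ add up to one over its subcells of level $L$. On a good subcell the product is at least $\exp(-\sum_{l<r\le L}h_r-2L^{5/6})$, which bounds the number of good subcells. Together with (6), this gives for every $x$
$$\int_{|y-x|\le2^{-l}}Q_L(y)\,dy\le3\exp\Big\{\sum_{r\le L}k_r-\sum_{r\le l}h_r+5L^{5/6}\Big\}.\tag{7}$$

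*Second moment.* Let $L(l)$ be the least square $L\ge l$ such that the hypothesis of Lemma 1(a) holds at every level $m>L$ for all pairs with $|x-y|>2^{-l-1}$. Then $L(l)$ is non-decreasing and $L(l)/l\to1/\theta$.

Take such a pair and a block $J_i$ beyond $L(l)$. By independence of the levels, the probability that both points satisfy the condition of that block is at most $z_i^2+2ie^{-(i-1)^4}$. It equals $z_i^2=1$ if $i^2\le n$. Hence, for $n_0$ large and every square $N\ge L(l)$,
$$\mathrm E\,Q_N(x)Q_N(y)\le(1+e^{-n})\,\mathrm E\,Q_{L(l)}(x)Q_{L(l)}(y).\tag{8}$$

Fix a square $N>n$ and let $l_N=\min\{l:L(l)\ge N\}$. Partition the pairs $(x,y)$ into the sets
$$D_l=\{2^{-l-1}<|x-y|\le2^{-l}\}\quad(0\le l<l_N),\qquad D_{l_N}=\{|x-y|\le2^{-l_N}\}.$$
For $l\le l_N$ put $L=\min\{L(l),N\}$. Then $l\le L$ and $L=l/\theta+o(l)$, uniformly in $N$.

If $L\le n$, then $Q_L=1$, and (8) gives $\mathrm E\,Q_N(x)Q_N(y)\le1+e^{-n}$ on $D_l$. If $L>n$, then $l\ge\theta n/2$. In this case we apply (8) when $l<l_N$, followed by (7) and (4), and obtain
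$$\mathrm E\iint_{D_l}Q_N(x)Q_N(y)\,dx\,dy\le\exp\{-cl/\theta+o(l)\}.\tag{9}$$

Summing over $l$ shows that $\mathrm{Var}(\int Q_N\,dx)$ is exponentially small in $n$, uniformly in $N$. By Doob's inequality, with probability at least $1-e^{-c'n}$ we have $\int Q_N\,dx\ge1/2$ for all $N$. Good cells and their ancestors satisfy (5), so (6) proves (i) when $m$ is a square. For other $m$, take the ancestors of the good cells at the next square level. This loses only a factor $e^{O(\sqrt m)}$.

*Dimension.* By martingale convergence, $Q_N\,dx$ a.s. converges weakly on $[0,1]$ to a measure $Q_\infty$. Its mass is at least $1/2$ on the event above. For $0<s<c/(\theta\log2)$, (9) gives
$$\sup_N\mathrm E\iint\max(|x-y|,2^{-l_N})^{-s}\,Q_N(x)Q_N(y)\,dx\,dy<\infty.$$
By Fatou's lemma, $Q_\infty$ a.s. has finite $s$-energy. In particular it has no atoms, so it is carried by the points that are good at every square level. The energy criterion for Hausdorff dimension proves (ii). $\diamond$

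## 4 Local exponents and peaks

### 4.1 Local exponents

Let $\xi\sim\mathrm N(0,1)$ and $Y\sim\mathrm{Be}(\alpha,\alpha)$. In the quadratic case define
$$R(\lambda)=2\cosh(\lambda\xi),\qquad \mathcal E(u)=\Big\{x:\frac{\log f_m(x)}{\log m}\to\frac u{\sqrt{2a}}\Big\}.$$
In the constant case define
$$R(\lambda)=Y^\lambda+(1-Y)^\lambda,\qquad \mathcal E(u)=\Big\{x:\frac{\log P\{B_m(x)\}}m\to u\Big\}.$$
In both cases put
$$\kappa_\theta(\lambda)=\frac1\theta\log\mathrm E\,R(\lambda)^\theta,\qquad \Delta_\theta(u)=\inf_{\lambda\in\mathbb R}\frac{\kappa_\theta(\lambda)-\lambda u}{\log2},$$
with $\kappa_0(\lambda)=\mathrm E\log R(\lambda)$. In the constant case $\kappa_\theta(\lambda)$ is finite exactly when $\theta\lambda>-\alpha$.

**Theorem 1.** *In either case, fix $u\in\mathbb R$. Almost surely, $\dim\mathcal E(u)=\Delta_\theta(u)$ if $\Delta_\theta(u)\ge0$, and $\mathcal E(u)$ is empty if $\Delta_\theta(u)<0$.*

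*Proof.* Take $g_m(y)=\log y$ in the constant case and $g_m(y)=(2\alpha_m+1)^{1/2}(2y-1)$ in the quadratic case. Given $\lambda$, put
$$R_m(y)=e^{\lambda g_m(y)}+e^{\lambda g_m(1-y)},\qquad \pi_m=e^{\lambda g_m}/R_m.$$
For real $t\ge1$, let
$$G_x(t)=\frac1t\sum_{r\le t}g_r(W_r(x)),\qquad A_x(t)=\frac1t\sum_{r\le t}\log R_r(V_r(x)).$$
Since $R_r$ is symmetric, $P^\pi\{B_{\lfloor t\rfloor}(x)\}=\exp[t\{\lambda G_x(t)-A_x(t)\}]$.

*Preliminaries for the quadratic case.* The variables $\xi_r=g_r(W_r(x))$ converge in law to $\xi$, and $\mathrm Ee^{\lambda\xi_r}\le e^{\lambda^2/2}$ by (3). So expectations of continuous functions of at most exponential growth converge as well.

The same bound gives $\mathrm Ee^{\xi_r^2/4}\le\sqrt2$. By a union bound over cells, a.s. $\sup_x\sum_{r\le m}\xi_r^2\le8m$ for all large $m$. Consequently $G_x(t)$, $A_x(t)$ and $\sum_r\xi_r^2/r^2$ are bounded uniformly in $x$ and $t$, and $\xi_r/r\to0$ uniformly in $x$. Expanding the logarithm of $2W_r=1+\xi_r(2ar^2+1)^{-1/2}$, we get, uniformly in $x$,
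$$\sqrt{2a}\,\log f_M(x)=\sum_{r\le M}\frac{\xi_r}r+O(1)=\int_1^MG_x(t)\frac{dt}t+O(1).\tag{10}$$
Thus in both cases $G_x(t)\to u$ implies $x\in\mathcal E(u)$.

*Lower bound.* Suppose $\Delta_\theta(u)>0$. We first check that $\kappa_\theta(\lambda)-\lambda u$ tends to $+\infty$ at both ends of its domain.

- If $\theta>0$ in the quadratic case, this follows from $\kappa_\theta(\lambda)\ge\theta\lambda^2/2$.
- If $\theta>0$ in the constant case, then $\kappa_\theta(\lambda)\to\infty$ as $\lambda\downarrow-\alpha/\theta$. As $\lambda\to\infty$ we have $\kappa_\theta(\lambda)\to-\infty$, which forces $u<0$, and $\kappa_\theta(\lambda)/\lambda\to0$.
- If $\theta=0$, then at each end $\kappa_0(\lambda)$ equals a constant multiple of $\lambda$ plus $o(1)$. The limit of $\kappa_0(\lambda)-\lambda u$ is then $0$ or $\pm\infty$, and only $+\infty$ is compatible with $\Delta_0(u)>0$.

So the infimum is attained at some $\lambda$ with $\kappa_\theta'(\lambda)=u$. Use the tilts
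$$w_m=2\pi_mR_m^\theta\Big/\int R_m^\theta\,d\mu_m.$$
Their second moments, as required in Lemma 2, are bounded. Moreover $u_m\to\kappa_\theta'(\lambda)=u$. Writing $b=\lim\int\log R_m\,d\nu_m$, we have
$$h_m\to h=b-\lambda u,\qquad k_m\to k=\theta\{b-\kappa_\theta(\lambda)\}.$$

If $\theta>0$, then $\theta h-k=\theta\Delta_\theta(u)\log2$. Make the first $n$ levels free. For any $0<c<\theta h-k$, condition (4) holds once $n$ is large. By Lemma 2(ii), $\dim\mathcal E(u)\ge c/(\theta\log2)$ with probability at least $1-e^{-c'n}$. Let $n\to\infty$ and then $c\uparrow\theta h-k$.

If $\theta=0$, then $h=\Delta_0(u)\log2$. By (2) and the strong law, a.s. $P^\pi$-almost every $x$ satisfies $G_x(t)\to u$ and $-m^{-1}\log P^\pi\{B_m(x)\}\to h$. The mass distribution principle gives $\dim\mathcal E(u)\ge h/\log2$.

*Upper bound.* Fix $\lambda$ with $\kappa_\theta(\lambda)<\infty$. If $\theta<1$, choose $\eta\in(\theta,1)$ with $\kappa_\eta(\lambda)<\infty$ and take $\varepsilon$ from Lemma 1(b). If $\theta=1$, take $\eta=\varepsilon=1$.

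In the constant case, replace $g_m(y)$ by $\log\max(y,e^{-\varepsilon m})$ in all the definitions above. Now, in both cases, $\log R_m$ has Lipschitz constant at most $|\lambda|e^{\varepsilon m}$ for large $m$, and $\int R_m^\eta\,d\mu_m\to e^{\eta\kappa_\eta(\lambda)}$. By (2), Markov's inequality and the Borel–Cantelli lemma, a.s.
$$\int e^{tA_x(t/\eta)}\,P^\pi(dx)=\int\prod_{r\le t/\eta}R_r(V_r(x))^\eta\,P^\pi(dx)\le e^{t\kappa_\eta(\lambda)+o(t)}.$$

By Lemma 1(b), the oscillation of $x\mapsto tA_x(t/\eta)$ on a cell of level $\lfloor t\rfloor$ is bounded by a finite random constant. When $\eta=1$ it is zero. Therefore, with
$$U_x(t)=\lambda G_x(t)+A_x(t/\eta)-A_x(t),$$
we have
$$\sum_{B\text{ of level }\lfloor t\rfloor}\ \sup_{x\in B}e^{tU_x(t)}\le e^{t\kappa_\eta(\lambda)+o(t)}.\tag{11}$$

We claim that $\limsup_tU_x(t)\ge\lambda u$ for every $x\in\mathcal E(u)$. In the constant case $\log W_m(x)=o(m)$, so the truncation is eventually inactive at $W_m(x)$ and $G_x(t)\to u$. Also $\limsup\{A_x(t/\eta)-A_x(t)\}\ge0$, since otherwise $A_x(t\eta^{-i})\to-\infty$ as $i\to\infty$, whereas $A_x$ is bounded below. In the quadratic case, the boundedness of $A_x$ and (10) give, uniformly in $x$,
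$$\int_1^MU_x(t)\frac{dt}t=\lambda\sqrt{2a}\,\log f_M(x)+O(1),\tag{12}$$
and the claim follows.

Let $z<\lambda u$. For $t\in[l,l+1)$, the function $x\mapsto tU_x(t)$ depends on $t$ only through $\lfloor t/\eta\rfloor$, which takes boundedly many values. By (11), at most $\exp[l\{\kappa_\eta(\lambda)-z\}+o(l)]$ cells of level $l$ contain a point with $U_x(t)>z$ for some such $t$. Every point of $\mathcal E(u)$ lies in one of these cells for infinitely many $l$. So $\mathcal E(u)$ is empty if $\kappa_\eta(\lambda)<z$, and otherwise has dimension at most $\{\kappa_\eta(\lambda)-z\}/\log2$. Let $z\uparrow\lambda u$ and $\eta\downarrow\theta$, and optimize over a countable set of $\lambda$. $\diamond$

### 4.2 Height of the peaks

In the quadratic case, define
$$\beta_\theta=\inf_{\lambda>0}\frac{\kappa_\theta(\lambda)}\lambda,\qquad\text{so that}\qquad \beta_\theta=\inf_{\lambda>0}\frac{\log\mathrm E\{2\cosh(\lambda\xi)\}^\theta}{\theta\lambda}\quad\text{for }\theta>0.$$

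**Theorem 2.** *Let $\alpha_m=am^2$. Almost surely, as $M\to\infty$,*
$$\max_xf_M(x)=M^{\beta_\theta/\sqrt{2a}+o(1)},\qquad \min_xf_M(x)=M^{-\beta_\theta/\sqrt{2a}+o(1)},$$
*and, as $z\to0$,*
$$\omega(z)=z\{\log(1/z)\}^{\beta_\theta/\sqrt{2a}+o(1)}.$$
*The exponent $\beta_\theta$ is strictly increasing on $[0,1]$, with $\beta_0=\sqrt{2/\pi}$ and $\beta_1=\sqrt{2\log2}$.*

*Proof.* The two end values follow from $\kappa_1(\lambda)=\log2+\lambda^2/2$ and $0\le\kappa_0(\lambda)-|\lambda|\mathrm E|\xi|\le\log2$. For $\theta>0$, the bound $\kappa_\theta(\lambda)\ge\max(\log2,\theta\lambda^2/2)$ shows that the infimum is attained at some $\lambda>0$. At that point $R(\lambda)$ is non-degenerate, so lowering $\theta$ strictly lowers $\kappa_\theta(\lambda)$. This proves monotonicity.

By (11), $U_x(t)\le\kappa_\eta(\lambda)+o(1)$ uniformly in $x$. Then (12) gives, uniformly in $x$,
$$\lambda\sqrt{2a}\,\log f_M(x)\le\{\kappa_\eta(\lambda)+o(1)\}\log M.$$
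Let $\eta\downarrow\theta$ and optimize over both signs of $\lambda$. As $\kappa_\theta$ is even, we get $\sqrt{2a}\,\sup_x|\log f_M(x)|\le\{\beta_\theta+o(1)\}\log M$.

Conversely, let $|u|<\beta_\theta$. Since $\kappa_\theta(\lambda)\ge\max(\log2,|\lambda|\beta_\theta)$, we have $\Delta_\theta(u)\ge1-|u|/\beta_\theta>0$. By Theorem 1, $\mathcal E(u)$ is a.s. non-empty. Letting $u\to\pm\beta_\theta$ gives the matching bounds. The statement about $\omega$ follows from (1). $\diamond$

For $a=0.1$, for example, the peaks of the PT grow like $M^{2.63}$, and dependence can lower this to $M^{1.78}$. Since $f_M$ consists of cell averages of the limiting density, that density is essentially unbounded for every $\gamma$.

In the quadratic case the model is dominated, so for almost every finite sample the posterior is absolutely continuous with respect to the prior. Theorems 1 and 2 then hold for posterior draws as well.

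## 5 Global regularity in the constant case

### 5.1 Moment sums

Throughout this section $\alpha_m=\alpha$. For $0<q\le\infty$, let $\Lambda_m(q)$ be the logarithm of $\{\sum_jP(B_{mj})^q\}^{1/q}$, read as a maximum when $q=\infty$. With the same convention, put
$$s_p(y)=\{y^p+(1-y)^p\}^{1/p},\qquad \psi(p,p')=\frac1{p'}\log\mathrm E\,s_p(Y)^{p'}\quad(0<p'<\infty).$$
Define, with $0^0=1$,
$$\Phi_\theta(q)=\inf\Big\{(1-\theta)\sum_{i=0}^{K-1}\theta^i\,\psi(p_i,p_{i+1})+\theta^K\psi(p_K,p_K)\Big\},\tag{13}$$
where the infimum is over $K\ge1$ and $q=p_0\ge p_1\ge\cdots\ge p_K>0$ with $p_1<\infty$.

To a pair $(p,p')$ we attach the tilt with $\pi(y)=\{y/s_p(y)\}^p$ and $\bar w\propto s_p^{p'}$, together with $g(y)=\log y$. For $p=\infty$, $\pi$ selects the heavier child. Denote its characteristics by $h(p,p')$, $k(p,p')$ and $u(p,p')$. With $T=1/p$ and $T'=1/p'$, direct calculation gives
$$\psi=u+Th-T'k,\qquad \frac{\partial\psi}{\partial T}=h\quad(T>0),\qquad \frac{\partial\psi}{\partial T'}=-k.\tag{14}$$

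A *profile* is a step function, with finitely many steps, that assigns such a tilt to each $t\in(\tau,1]$ and is free on $(0,\tau]$, where $0\le\tau<1$. Its *slack* is
$$\sigma(t)=\int_0^{\theta t}h-\int_0^tk.$$

**Lemma 3.** *Let $\theta>0$. If a profile has $\sigma\ge0$ on $[0,1]$, then a.s.*
$$\liminf_m\frac{\Lambda_m(q)}m\ge\int_0^1\Big(u+\frac{h-k}q\Big)dt-C_\alpha\tau,$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Since $\mathrm E\sum_jP(B_{mj})^{-\alpha/2}=(2\mathrm EY^{-\alpha/2})^m$, there is $C_\alpha$ such that a.s. $\min_jP(B_{mj})\ge e^{-C_\alpha m}$ for all large $m$.

Fix $\varepsilon\in(0,1)$ and a target level $M$. Give level $r$ the tilt of time $t_r=(r-\varepsilon M)/\{(1-\varepsilon)M\}$, and make it free if $t_r\notin(\tau,1]$.

Let $\varepsilon M\le m\le M$. The level corresponding to time $\theta t_m$ is $\theta m+(1-\theta)\varepsilon M$. Since $h_r\le\log2$, the left side of (4) is at least
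$$\theta\varepsilon M\log2+(1-\varepsilon)M\sigma(t_m)-O(1).$$
Beyond $M$, the left side of (4) is non-decreasing, and it has gained at least $(\theta m-M-1)_+\log2$ by level $m$. So for large $M$, (4) holds with $n=\lfloor\varepsilon M\rfloor$ and some $c>0$ independent of $M$.

By Lemma 2(i) and the Borel–Cantelli lemma, a.s. for all large $M$ there are at least $\exp\{(1-\varepsilon)M\int(h-k)-o(M)\}$ cells of level $M$ satisfying (5). Bounding the contribution of the initial free levels by the first paragraph, each has mass at least
$$\exp\Big\{(1-\varepsilon)M\int u-C_\alpha(\varepsilon+\tau)M-o(M)\Big\}.$$
Let $\varepsilon\to0$. $\diamond$

**Theorem 3.** *Let $\alpha_m=\alpha$. For every $q\in(0,\infty]$, almost surely $\Lambda_m(q)/m\to\Phi_\theta(q)$.*

*Proof.* *Upper bound.* Put $\bar\Phi(q)=\limsup\Lambda_m(q)/m$, which is non-increasing in $q$. Since $\mathrm E\sum_jP(B_{mj})^p=e^{mp\psi(p,p)}$, we have $\bar\Phi(p)\le\psi(p,p)$ a.s. for finite $p$. This settles the case $\theta=1$.

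Otherwise take $\eta\in(\theta,1)$ and $l=\lfloor\eta m\rfloor$. Let $B$ be a cell of level $l$ with left endpoint $x_B$. The masses of its subcells of level $m$ have $\ell^q$ norm at most
$$P(B)\prod_{l<r\le m}\sup_Bs_q(V_r).$$
By Lemma 1(b) and the uniform continuity of $\log s_q$, replacing each supremum by the value at $x_B$ costs a total factor $e^{o(m)}$, uniformly in $B$. Hence, for finite $p\le q$,
$$e^{p\Lambda_m(q)}\le e^{o(m)}\sum_BP(B)^p\prod_{l<r\le m}s_q(V_r(x_B))^p.$$
Given the first $l$ levels, the sum has expectation $\exp\{p\Lambda_l(p)+p(m-l)\psi(q,p)\}$. Apply Markov's inequality and the Borel–Cantelli lemma, and let $\eta\downarrow\theta$. This gives a.s.
$$\bar\Phi(q)\le(1-\theta)\psi(q,p)+\theta\bar\Phi(p).$$
Iterating $K$ times and using $\bar\Phi(p_K)\le\psi(p_K,p_K)$ proves $\bar\Phi(q)\le\Phi_\theta(q)$.

*Lower bound.* We may assume $q<\infty$, because $\Lambda_m(\infty)\ge\Lambda_m(q)-mq^{-1}\log2$ and $\Phi_\theta(q)\ge\Phi_\theta(\infty)$.

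First let $0<\theta<1$, and fix $K$. Minimize
$$\Psi=(1-\theta)\sum_{i<K}\theta^i\psi(1/T_i,1/T_{i+1})+\theta^KT_K\log2$$
over $1/q=T_0\le T_1\le\cdots\le T_K$. The minimum is attained because $\psi\ge-\log2$. It is at least $\Phi_\theta(q)$ because $\psi(p,p)\le p^{-1}\log2$.

At a minimizer, form the profile that has the tilt $(1/T_i,1/T_{i+1})$ on $(\theta^{i+1},\theta^i]$ and is free on $(0,\theta^K]$. By (14), the derivative of $\Psi$ when $T_{i+1},\ldots,T_K$ are increased together is exactly $\sigma(\theta^i)$. Minimality therefore gives
$$\sigma(\theta^i)\ge0,\qquad(T_{i+1}-T_i)\,\sigma(\theta^i)=0,\qquad 0\le i<K.\tag{15}$$
The slack is non-negative on $[0,\theta^K]$ and affine on each $[\theta^{i+1},\theta^i]$, so it is non-negative on $[0,1]$. By (14) and summation by parts,
$$\Psi=\int_0^1u+T_0\int_0^1(h-k)+\sum_{i<K}(T_{i+1}-T_i)\,\sigma(\theta^i),$$
and the last sum vanishes by (15). Lemma 3 now gives $\liminf\Lambda_m(q)/m\ge\Phi_\theta(q)-C_\alpha\theta^K$. Let $K\to\infty$.

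For $\theta=1$, minimize $\psi(1/T,1/T)$ over $T\ge1/q$. This function tends to infinity with $T$, so a minimizer exists. There $h-k\ge0$ and $(T-1/q)(h-k)=0$. Lemma 3 applies to the constant profile and gives the bound $\Phi_1(q)$.

For $\theta=0$, we have $\Phi_0(q)=\mathrm E\log s_q(Y)$. With $\pi(y)=\{y/s_q(y)\}^q$,
$$e^{q\Lambda_m(q)}=\int\prod_{r\le m}s_q(W_r)^q\,dP^\pi.$$
By (2), the $s_q(W_r)$ are independent copies of $s_q(Y)$ when $x$ is drawn from $P^\pi$. Jensen's inequality, the strong law and bounded convergence complete the proof. $\diamond$

**Corollary 1.** *Let $\alpha_m=\alpha$. Almost surely $\omega(z)=z^{H_\theta+o(1)}$ as $z\to0$, where $H_\theta=-\Phi_\theta(\infty)/\log2$. For $\theta<1$,*
$$H_1<H_\theta\le H_0=-\mathrm E\log_2\max(Y,1-Y).$$

*Proof.* The first claim follows from (1). The function $\psi(p,p)$ tends to $\infty$ as $p\to0$, is negative for $p>1$, and tends to 0 as $p\to\infty$. So it attains its minimum $\Phi_1(\infty)$ at a finite $p$. Since $\psi(\infty,p)<\psi(p,p)$, taking $K=1$ in (13) gives $H_\theta>H_1$. The last inequality holds because every $\psi(p,p')$ is at least $\mathrm E\log s_\infty(Y)$. $\diamond$

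Let $\zeta(q)=\limsup m^{-1}\log\sum_jP(B_{mj})^q$ for real $q$. The multifractal formalism asserts that
$$\dim\mathcal E(u)=\inf_q\frac{\zeta(q)-qu}{\log2}\tag{16}$$
whenever the right side is positive.

**Corollary 2.** *Let $\alpha_m=\alpha$ and $0<\gamma<1$. On a neighbourhood of $q=1$, a.s. $\zeta(q)=\kappa_1(q)$, exactly as for the PT. Nevertheless, for each $q\ne1$ close enough to 1, (16) a.s. fails at $u=\kappa_1'(q)$.*

*Proof.* We have $k(1,1)=0<h(1,1)$, so $k(q,q)<\theta h(q,q)$ near $q=1$. Lemma 3, applied to the constant profile $(q,q)$, gives $\Phi_\theta(q)=\psi(q,q)$. Thus a.s. $\zeta=\kappa_1$ near 1, first at rational points and then everywhere by convexity.

Since $\zeta$ is convex, the right side of (16) at $u=\kappa_1'(q)$ is $\{\kappa_1(q)-qu\}/\log2$. Its numerator equals $h(q,q)-k(q,q)>0$. For $q\ne0,1$ the variable $R(q)$ is non-degenerate, so $\kappa_\theta(q)<\kappa_1(q)$. By Theorem 1, the left side of (16) is strictly smaller. $\diamond$

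### 5.2 Two examples

The length of the optimal chain in (13) depends on the parameters. Both examples use the following comparison. Suppose that two tilts have $\bar w\propto e^{F}$ and $\bar w'\propto e^{F+F'}$, where $F$ and $F'$ are bounded, monotone in the same direction in $|y-1/2|$, and $F'$ is not a.e. constant. Chebyshev's association inequality gives $\int\log\bar w\,d\nu'\ge k$, and so
$$k'=\int\log(\bar w'/\bar w)\,d\nu'+\int\log\bar w\,d\nu'>k.\tag{17}$$
As functions of $|y-1/2|$, $s_p$ is increasing for $p>1$ and decreasing for $p<1$, while $s_p/s_{p'}$ is increasing for $p>p'$.

**Example 1.** For uniform splits, $\alpha=1$, and $0\le\gamma\le0.9$, one step suffices for the Hölder exponent:
$$H_\theta=\max_{p\ge1}\frac1p\Big\{\log_2\frac{p+1}2-\gamma\log_2(1-2^{-p-1})\Big\}.\tag{18}$$

To prove this, note that the expression being maximized is $-J(p)/\log2$, where $J(p)=(1-\theta)\psi(\infty,p)+\theta\psi(p,p)\ge\Phi_\theta(\infty)$. Consider the profile with tilt $(p,p)$ on $(0,\theta]$ and tilt $(\infty,p)$ on $(\theta,1]$. The derivative of $J$ in $T=1/p$ is
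$$\sigma(1)=\theta h(p,p)-\theta k(p,p)-(1-\theta)k(\infty,p).$$
At $p=1$ we have $h(1,1)=1/2$ and $k(1,1)=0$, while $k(\infty,1)$ is at most the corresponding $\chi^2$ divergence, $1/27$. So the derivative is positive there. Also $J(2)<0$ and $J(p)\to0$ as $p\to\infty$. Hence $J$ attains its minimum over $p\ge1$ at an interior point, where $\sigma(1)=0$.

At that point (17) gives $k(\infty,p)>k(p,p)$, so $\theta h(p,p)\ge k(p,p)$. Thus $\sigma\ge0$ on $[0,\theta]$, and also on $[\theta,1]$, where it is affine. By (14), $\int u=J(p)$, and Lemma 3 proves (18).

Numerically, (18) and Corollary 1 give the following values.

| $\gamma$ | 0 | 0.5 | 0.9 | $\ge1$ |
|---|---|---|---|---|
| Hölder exponent | 0.335 | 0.350 | 0.383 | 0.443 |

**Example 2.** Let $0<q<1$ and $0<\theta<1$, with $\theta$ small enough that $\theta h(q,q)<k(q,q)$. Then no finite chain attains the infimum in (13).

Suppose one did, and extend it by repeating $p_K$, which leaves its value unchanged. The variation used for (15) gives the same conditions for every $i$, now for the profile with no free part. The constant chain has $\sigma(1)<0$, so there is a last index $i$ with $p_i>p_{i+1}$. Write $p=p_{i+1}$. The conditions $\sigma(\theta^i)=0\le\sigma(\theta^{i+1})$ give
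$$k(p_i,p)\ge\theta h(p,p)\ge k(p,p).$$
But $s_{p_i}$ and $s_p/s_{p_i}$ both decrease in $|y-1/2|$, so (17) gives $k(p,p)>k(p_i,p)$, a contradiction.

## 6 Discussion

For the two specifications considered, the Markov beta process improves the exponent in the modulus of continuity exactly when $\delta_m$ grows exponentially. There is no further gain beyond $\delta_m\approx2^m$. Bounded $\delta_m$ leave every exponent in this paper at its PT value. This includes, by conditioning, a bounded hyperprior on a common $\delta$.

These are statements about deep trees, and they do not conflict with the gains that Nieto-Barajas and Müller (2012) report for trees with a few levels. Heuristically, $\delta=20$ at level 6 is already comparable to the 32 splits in that level. Our results suggest that, to retain the effect as the tree is deepened, $\delta_m$ should be taken as a power of the number of cells.

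Some questions are not settled here. Theorem 1 is proved for each fixed $u$, not for all $u$ simultaneously, and it concerns dyadic cells rather than centered intervals. Theorem 3 does not cover negative moments. Intermediate choices such as $\alpha_m=am^b$ with $0<b<2$ are also left open.
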